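# On Meta-Bayesian Optimization at the Rate of Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

*Bayesian optimization* (BO) is often run with many earlier tasks on hand. Robust *meta-BO* algorithms are guaranteed to survive dissimilar tasks, but their regret bounds do not show what the earlier tasks can gain. We determine the gain when the target is an unknown, well-spread weighted combination of the earlier tasks, none of which need resemble it. For every class of tasks, the minimax simple regret equals, up to logarithmic factors and a parametric term, the $L^2$ error of *regression* by projection over that class. Consequently, a single algorithm that is never told the kernel attains simple regret $\widetilde{\mathcal O}(T^{-1/4})$ after $T$ target evaluations, for every bounded kernel and any number of tasks. It also keeps the guarantee of a standard BO algorithm when the tasks are useless. For Matérn kernels of smoothness $\nu$ in dimension $D$, the optimal exponent improves from $\nu/(2\nu+D)$ to $(2\nu+D)/(4\nu+4D)$. We find the optimal dependence on the function gap, and extend the results to cumulative regret, noisy meta-observations and randomly drawn tasks.

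## 1 Introduction

*Bayesian optimization* (BO) maximizes an expensive function from a few noisy evaluations. Its guarantees usually assume a bounded norm in a *reproducing kernel Hilbert space* (RKHS), and they deteriorate quickly with the dimension. For a Matérn kernel of smoothness $\nu$ in dimension $D$, the worst-case simple regret after $T$ evaluations is at least of order $T^{-\nu/(2\nu+D)}$ (Scarlett et al., 2017). Regression over the same functions is much easier: its $L^2$ error decays faster than $T^{-1/4}$ in every dimension. A regression estimate can ignore a narrow peak, whereas an optimizer has to find it.

*Meta-BO* tries to reduce this cost by reusing earlier tasks. Scalable methods give each task a weight and combine the resulting surrogates or acquisition functions (Feurer et al., 2018; Wistuba et al., 2018). Dai et al. (2022) proved that two algorithms of this type remain no-regret however dissimilar the earlier tasks are. They noted that their regret bounds do not capture the benefit of similar tasks, and they spread the weights over many tasks on practical grounds. This leaves open how much faster a robust meta-BO algorithm can be.

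This paper shows that spread weights make optimization as easy as regression. One task of bounded norm can place a peak anywhere, but its budget for peaks is limited. A peak in a well-spread combination requires many tasks to spend their budgets at the same place. Few places can qualify, and the earlier tasks reveal which ones.

**Firstly**, we prove matching upper and lower bounds for every class of tasks, in terms of its $L^2$ Kolmogorov widths (Sec. 4.1). One algorithm attains them without knowing the class, the weights or the similarity of the tasks. **Secondly**, we deduce the rate $T^{-1/4}$ for all kernels and determine the cost of an inexact combination, both in the worst case over kernels (Sec. 4.2) and for each Matérn kernel (Sec. 4.3). **Lastly**, we treat cumulative regret (Sec. 4.4), noisy meta-observations (Sec. 5.1), and targets drawn from the same distribution as an unknown fraction of the earlier tasks (Sec. 5.2).

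## 2 Background and Problem Formulation

**Bayesian Optimization.** The domain $\mathcal D$ is finite, and we identify functions on it with vectors. The *target function* $f$ satisfies $\|f\|_\infty\le B$. Querying $x_t$ returns $y_t=f(x_t)+\epsilon_t$, with independent $\epsilon_t\sim\mathcal N(0,\sigma^2)$. After $T$ queries the algorithm recommends an input $\hat x$. Its *simple* and *cumulative regrets* are
$$S_T\triangleq\max f-f(\hat x),\qquad R_T\triangleq\sum_{t=1}^T[\max f-f(x_t)].$$
Recommending a uniformly random query gives $\mathbb ES_T=\mathbb ER_T/T$, so our lower bounds also apply to $R_T/T$.

We write $\bar\sigma^2\triangleq\sigma^2+B^2$. Constants $c,C$ may depend on $B$ and $\sigma$, and in statements about Matérn kernels also on the kernel parameters and $D$. The notation $\widetilde{\mathcal O}$ hides such constants and powers of $\log(T|\mathcal D|/\delta)$, where $\delta\in(0,1)$ is a failure probability.

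**Meta-Bayesian Optimization.** A *library* is a list of *meta-functions* $f_1,\ldots,f_M$ from a *task class* $\mathcal F\subseteq[-B,B]^{\mathcal D}$. The main example, assumed by Dai et al. (2022), is the RKHS ball $\mathcal F_k\triangleq\{g:\|g\|_k\le B\}$ of a kernel with $k(x,x)\le1$. Until Sec. 5, the algorithm is given the meta-functions.

For *meta-weights* $\omega\in\mathbb R^M$, let $g_\omega\triangleq\sum_i\omega_if_i$ and $\rho(\omega)\triangleq\sqrt M\|\omega\|_2$. Define
$$\mathcal C(\rho,d)\triangleq\{g_\omega+u:\ \rho(\omega)\le\rho,\ \|u\|_\infty\le d\}.$$
The parameter $\rho\ge1$ limits how concentrated the weights are. For example, the average of any $\alpha M$ tasks has $\rho(\omega)=\alpha^{-1/2}$. The parameter $d$ is the *function gap* of the combination. For probability weights, $\|f-g_\omega\|_\infty\le\sum_i\omega_i\|f-f_i\|_\infty$, which is the gap in Theorem 2 of Dai et al. (2022). The left side can vanish even when every task is far from $f$.

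**The Regression Rate.** For a distribution $p$ on $\mathcal D$, let $\|g\|_p^2\triangleq\sum_xp(x)g(x)^2$. The widths of $\mathcal F$ and the associated rate are
$$w_m\triangleq\sup_p\ \inf_{\dim V\le m}\ \sup_{g\in\mathcal F}\ \min_{v\in V}\|g-v\|_p,\qquad \mathcal E(\rho,s)\triangleq\min_{m\ge0}\sqrt{\rho^2w_m^2+ms^2},$$
where $V$ ranges over linear subspaces. Given $T$ labelled inputs from a known $p$, estimating the projection onto the best $V$ has root-mean-square error at most $\mathcal E(1,\bar\sigma/\sqrt T)$. RKHS balls are ellipsoids, over which projection estimators are minimax up to constants in the white-noise model (Donoho et al., 1990).

## 3 Meta-Bayesian Optimization by Experimental Design

Our algorithm, *robust meta-experimental design* (RM-ED), uses the library only through
$$\Sigma\triangleq\frac1M\sum_{i=1}^Mf_if_i^\top,\qquad\|a\|_\Sigma^2\triangleq a^\top\Sigma a.$$
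It predicts each $f(x)$ by a linear combination $\langle c_x,f\rangle$, which it estimates by sampling from a design $p$. Let $e_x$ be the indicator of $x$. Let $\|c\|_{1/p}^2\triangleq\sum_zc(z)^2/p(z)$, where $0/0=0$ and other divisions by zero give $\infty$. For a guess $(\rho,d)$ and a noise level $s>0$, RM-ED solves
$$\Phi(\rho,d,s)\triangleq\min_{p,(c_x)}\ \max_{x\in\mathcal D}\Big\{\rho\|e_x-c_x\|_\Sigma+d\|e_x-c_x\|_1+s\|c_x\|_{1/p}\Big\}.\tag{1}$$
The first two terms bound the bias over $\mathcal C(\rho,d)$, and the third bounds the noise. Minimizing squared bias plus squared noise instead is a convex program, and loses a factor of at most $\sqrt2$.

The guesses range over $\mathcal G\triangleq\{(2^i,2^{-j}B):i,j=0,\ldots,\lceil\log_2T\rceil\}$. Set
$$J\triangleq|\mathcal G|,\quad n\triangleq\Big\lfloor\frac T{4J+4}\Big\rfloor,\quad L\triangleq\log\frac{6J|\mathcal D|}\delta,\quad s\triangleq3\bar\sigma\sqrt{L/n}=\widetilde{\mathcal O}(T^{-1/2}).\tag{2}$$
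We assume $n\ge1$, and write $[\cdot]_b$ for clipping to $[-b,b]$.

> **Algorithm 1: RM-ED**
>
> 1. For each $(\rho,d)\in\mathcal G$, solve (1) and query $z_1,\ldots,z_n$ drawn independently from $p$. Keep as a candidate a maximizer of
> $$\hat f(x)\triangleq\frac1n\sum_{t=1}^n\Big[\frac{y_tc_x(z_t)}{p(z_t)}\Big]_{b_x},\qquad b_x\triangleq\bar\sigma\|c_x\|_{1/p}\sqrt{n/L}.$$
> 2. Run any base BO algorithm for $\lfloor T/2\rfloor$ queries, and keep its recommendation as a candidate.
> 3. Query each candidate $n$ times, and recommend the one with the largest average.

## 4 Theoretical Analysis

### 4.1 Every Task Class

Theorem 1 gives acceleration and robustness together (proof in Appendix A).

**Theorem 1 (Upper bound).** *Let $S^{\rm base}$ be the simple regret of the base algorithm. For every $\mathcal F$, library and target, the following holds with probability at least $1-\delta$. RM-ED satisfies $S_T\le S^{\rm base}+s$. Moreover, for all $\rho\in[1,T]$ and $d\ge0$ with $f\in\mathcal C(\rho,d)$,*
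$$S_T\le4\Phi(\rho,d,s)+3s\le6\,\mathcal E(\rho,s+d)+4d+3s.\tag{3}$$

The right side does not depend on $M$. For constant $\rho$ and $d\le s$, it is the regression rate up to logarithmic factors and the parametric term $s$. Theorem 2 shows that this rate is optimal for each class separately (proof in Appendix B).

**Theorem 2 (Lower bound).** *For every $\mathcal F$, $T$ and $\rho\ge1$, there is a library from $\mathcal F$ with the following property. Every algorithm has a target $f\in\mathcal C(\rho,0)$, with $\|f\|_\infty\le B$, on which*
$$\mathbb ES_T\ge\frac1{40}\min\big\{\mathcal E(\rho,\sigma/\sqrt T),\,5B\big\}-\frac{\sigma}{2\sqrt T}.$$
*If $\mathcal F$ is convex and symmetric, the bound for $\rho=1$ also holds with targets $g_\omega\in\mathcal F$ whose weights form a probability vector with $\rho(\omega)\le3$.*

**When the Meta-Tasks Help.** Without meta-tasks, the Matérn ball and the Hölder ball of smoothness $\nu$ have the same optimal exponent $\nu/(2\nu+D)$. With meta-tasks they separate. On a fine grid the Hölder widths are of order $m^{-\nu/D}$, so Theorem 2 rules out a polynomial gain in the worst case. RKHS balls have smaller widths, as we show next.

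### 4.2 Every Kernel

Every RKHS ball satisfies $w_m\le B/\sqrt{m+1}$. This gives a universal rate, which is already tight for the *squared exponential* (SE) kernel $e^{-\|x-x'\|^2/2}$ (proof in Appendix C).

**Theorem 3 (Universal rate).** *For every kernel $k$ and $\mathcal F=\mathcal F_k$, the bound (3) implies, with an absolute constant,*
$$S_T=\mathcal O\Big(\sqrt{\rho B(s+d)}\Big)=\widetilde{\mathcal O}\Big(\sqrt\rho\,T^{-1/4}+\sqrt{\rho d}\Big).$$
*Conversely, let $k$ be the SE kernel, $T\ge3$, $\rho\ge1$ and $d\ge0$. There are a dimension, a domain of at most $CT$ points and a library from $\mathcal F_k$ such that every algorithm has a target in $\mathcal F_k\cap\mathcal C(\rho,d)$ with*
$$\mathbb ES_T\ge c\min\Big\{1,\sqrt{\rho\big(T^{-1/2}+d/\sqrt{\log T}\big)}\Big\}.$$

When $d=0$, about $\rho^2\varepsilon^{-4}\log|\mathcal D|$ target evaluations therefore suffice for regret $\varepsilon$. On a grid this number is linear in the dimension. Without meta-tasks, the worst-case regret over kernels and domains of $\mathcal O(T)$ points does not decay at all (Appendix C).

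### 4.3 Matérn Kernels

For a fixed Matérn kernel, the joint dependence on $T,M,\rho$ and $d$ is given by
$$\Psi\triangleq\min\Big\{T^{-\frac{\nu}{2\nu+D}},\ \ d+\rho^{\frac{D}{2\nu+2D}}\,T^{-\frac{2\nu+D}{4\nu+4D}},\ \ \sqrt M\big(d+T^{-1/2}\big)\Big\}.$$

**Theorem 4 (Matérn kernels).** *Let $k$ be a Matérn kernel with smoothness $\nu>0$, let $\mathcal F=\mathcal F_k$, and let $\rho\in[1,T]$ and $d\ge0$.*

*(a) On every finite $\mathcal D\subset[0,1]^D$, RM-ED with the base algorithm of Appendix D has $S_T=\widetilde{\mathcal O}(\Psi)$ with probability at least $1-2\delta$, for every library and every $f\in\mathcal F_k\cap\mathcal C(\rho,d)$.*

*(b) For $T\ge3$ and $M\ge16$, there are a domain in $[0,1]^D$ of at most $CT$ points and a library of size $M$ such that every algorithm has $\mathbb ES_T\ge c\Psi/\sqrt{\log T}$ on some such $f$.*

The proof is in Appendix D. The first term of $\Psi$ comes from ignoring the library, and the last from using its tasks as linear features. The middle term contains the classical regression exponent for Sobolev smoothness $\nu+D/2$.

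For a small library, $\Psi$ passes through five regimes as $d$ grows. It starts at $\sqrt{M/T}$, rises as $\sqrt M\,d$, stays flat at the regression rate, rises as $d$, and ends at the rate of standard BO. Thus the $\sqrt M$ amplification of the gap is unavoidable, but it stops at the regression rate.

### 4.4 Cumulative Regret

For a chosen pair $(\rho,d)$, the faster rate is compatible with being no-regret on all other targets (proof in Appendix E). Let $L'\triangleq\log(8|\mathcal D|\log_2(2T)/\delta)$ and $s'\triangleq3\bar\sigma\sqrt{L'/T}$.

**Proposition 1.** *Suppose we are given $\rho$, $d$ and a number*
$$R\ge2B+Ts'+28T\big(d+\sqrt2\,\mathcal E(\rho,s'+d)\big)$$
*with $n_0\triangleq\lceil R/B\rceil\le T/2$. There is an algorithm that, with probability at least $1-\delta$, has $R_T=\mathcal O(R)$ if $f\in\mathcal C(\rho,d)$, and otherwise has*
$$R_T\le\mathcal O(R)+T\big(S^{\rm base}_{n_0}+2\sigma\sqrt{2L'/n_0}\big).$$
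*Here $S^{\rm base}_{n_0}$ is the simple regret of the base algorithm after $n_0$ queries.*

For any kernel, constant $\rho$ and $d\le T^{-1/2}$, we may take $R=\widetilde{\mathcal O}(T^{3/4})$. The second bound is then $o(T)$ whenever the base algorithm is consistent.

### 4.5 Practical Implications

For $\nu=5/2$, $D=20$, constant $\rho$ and $d=0$, the number of target evaluations needed for regret $\varepsilon$ falls from order $\varepsilon^{-10}$ to order $\varepsilon^{-3.6}$. The gain requires no estimate of any individual weight or gap.

Real weights also cover rescaled tasks. To allow a shift of size at most $B$, append $M$ copies of the constant function $B$ to the library. This at most doubles $\rho$ and adds one dimension to $V$.

## 5 Noisy and Random Meta-Tasks

### 5.1 Estimation from Meta-Observations

Call a positive semidefinite matrix $\widehat\Sigma$ *$\zeta$-accurate* if $\big|\|a\|_{\widehat\Sigma}-\|a\|_\Sigma\big|\le\zeta\|a\|_1$ for all $a$. Such an estimate acts as a small additional gap (proof in Appendix F.1).

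**Lemma 1.** *If RM-ED is run with a $\zeta$-accurate $\widehat\Sigma$, Theorem 1 holds with $d+2\rho\zeta$ in place of $d$ in (3). Moreover:*

*(a) For any surrogates $\bar\mu_i$, such as Gaussian process (GP) posterior means, $\frac1M\sum_i\bar\mu_i\bar\mu_i^\top$ is $\zeta$-accurate with $\zeta^2=\max_x\frac1M\sum_i(\bar\mu_i(x)-f_i(x))^2$.*

*(b) Suppose each task has $N\ge2$ observations with noise $\mathcal N(0,\sigma^2)$ at independent uniform inputs. Then one can compute a matrix that, with probability at least $1-\delta$, is $\zeta$-accurate with*
$$\zeta^2=6\bar\sigma^2\Big(1+\frac{3|\mathcal D|}N\Big)\sqrt{\frac{\log(2|\mathcal D|^2/\delta)}M}.$$

By (b), the regression rate is attainable with two observations per task once there are enough tasks, even though no meta-function can then be estimated.

### 5.2 Randomly Drawn Targets

In another common model, the target is a fresh draw from a task distribution. It need not be close to a well-spread combination, but the same algorithm reaches the same rate (proof in Appendix F.2).

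**Theorem 5 (Random tasks).** *Let $P$ be an unknown log-concave distribution on $\mathcal F_k$. Suppose that an unknown set of $\alpha M$ meta-functions is drawn independently from $P$, the others are arbitrary elements of $\mathcal F_k$, and $f\sim P$ is independent of the library. With probability at least $1-2\delta$, the bound (3) holds with*
$$\rho=CL/\sqrt\alpha,\qquad d=CL^{3/2}/\sqrt{\alpha M},$$
*provided $\rho\le T$. Conversely, for each Matérn kernel and $T\ge3$, there are a domain of at most $CT$ points and such a $P$ for which every algorithm, even one that knows $P$, has $\mathbb ES_T\ge c\,T^{-\frac{2\nu+D}{4\nu+4D}}/\log T$.*

Hence $T$ relevant tasks suffice for the regression rate, even when they form only a constant fraction of an otherwise adversarial library.

## 6 Discussion

Our rates count target evaluations. The meta-observations must still cover the domain, as the factor $|\mathcal D|/N$ in Lemma 1 reflects, and we do not claim that their number is optimal. The gap $d$ is measured over the whole domain, whereas the first theorem of Dai et al. (2022) measures it only at the meta-inputs. Our upper and lower bounds differ by logarithmic factors, including $\sqrt{\log|\mathcal D|}$. Finally, we prove adaptation to unknown $\rho$ and $d$ only for simple regret.

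## 7 Related Works

Using the empirical covariance of earlier tasks as a kernel is an established idea (Wang et al., 2018; J. A. Lin et al., 2026). Wang et al. (2018) bound the regret for independent GP tasks by the information gain of the unknown prior. Shilton et al. (2017) and H. Lin et al. (2026) model the difference between a source and the target, and the latter obtain faster rates when this difference has a small information gain. To our knowledge, no earlier work identifies the minimax rate of meta-BO with that of regression, or derives a rate for all kernels from the common norm bound alone. For a known Matérn GP prior, a shift of $D/2$ in smoothness is familiar from the relation between sample paths and the RKHS (Kanagawa et al., 2018). Competing with weighted combinations goes back to aggregation in regression (Tsybakov, 2003).

Several of our tools are borrowed. The duality behind (1) is that of Donoho (1994). Regularized designs, robust importance-weighted estimates and elimination were combined for kernel bandits by Camilleri et al. (2021). Ma and Scarlett (2026) prove a lower bound for a general kernel in terms of its effective dimension. For a fixed library and $d=0$, our Lemmas 4 and 5 are versions of the results of these two papers for the kernel $\Sigma$. Theorems 1 and 2 identify the worst case of this quantity over all libraries. Bounding widths by averaging, as in Lemma 6, goes back to Ismagilov (1968).

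Nearly orthogonal vectors were used to show that misspecification is amplified by Du et al. (2020) and Lattimore et al. (2020). Maran and Szepesvári (2026) avoid this amplification by domain splitting, at the rate of the full RKHS. We avoid it at the faster regression rate by fitting the adaptive partition of Birman and Solomyak (1967) to the library.

## 8 Conclusion

When the target is a well-spread combination of earlier tasks, the difficulty of optimizing it is governed by the $L^2$ widths of the task class. For RKHS balls, this removes the exponential dependence of the number of target evaluations on the dimension. A single algorithm obtains the gain and keeps the guarantee of standard BO.

## A Proof of Theorem 1

We begin with a standard bound for clipped means.

**Lemma 2.** *Let $X_1,\ldots,X_n$ be independent with $\mathbb EX_t^2\le v$, and let $b=\sqrt{vn/L}$ for some $L>0$. With probability at least $1-2e^{-L}$,*
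$$\Big|\frac1n\sum_t\big([X_t]_b-\mathbb EX_t\big)\Big|\le3\sqrt{vL/n}.$$

*Proof.* We may assume $v>0$. Since $(|X|-b)_+\le X^2/(4b)$, clipping moves each mean by at most $v/(4b)$. Bernstein's inequality bounds the deviation of the clipped average by $\sqrt{2vL/n}+4bL/(3n)$. Finally, $\frac14+\sqrt2+\frac43<3$. ∎

For nonempty $A\subseteq\mathcal D$, let $\Phi_A$ be the value of (1) with $\mathcal D$ replaced by $A$. The minimum exists because the objective is lower semicontinuous and $\|c\|_1\le\|c\|_{1/p}$. The next two lemmas hold for every $s>0$.

**Lemma 3.** *With $p$ ranging over distributions on $A$,*
$$\Phi_A(\rho,d,s)=\min_p\max\{|h(x)|:x\in A,\ h\in\mathcal C(\rho,d),\ \|h\|_p\le s\}.$$
*The function $\Phi_A$ is nondecreasing in each argument and jointly homogeneous of degree one. For $\eta\ge0$,*
$$\Phi_A(\rho,d+\eta,s)\le\Phi_A(\rho,d,s+\eta)+\eta.\tag{4}$$

*Proof.* The support function of $\mathcal C(\rho,d)$ is $a\mapsto\rho\|a\|_\Sigma+d\|a\|_1$. That of $\{h:\|h\|_p\le s\}$ is $c\mapsto s\|c\|_{1/p}$. Both sets are convex and symmetric, so their relative interiors contain $0$. The support function of their intersection is therefore the infimal convolution of the two (Rockafellar, 1970, Corollary 16.4.1). Evaluating it at $e_x$ gives the identity.

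Monotonicity and homogeneity follow from (1). For (4), write $h\in\mathcal C(\rho,d+\eta)$ as $h'+u$ with $h'\in\mathcal C(\rho,d)$ and $\|u\|_\infty\le\eta$. Then $\|h'\|_p\le\|h\|_p+\eta$ and $|h(x)|\le|h'(x)|+\eta$. ∎

Next, let $\psi(x)\triangleq M^{-1/2}(f_i(x))_{i\le M}$ and $G_p\triangleq\sum_xp(x)\psi(x)\psi(x)^\top$. Let $\tau_m(p)$ be the sum of all but the $m$ largest eigenvalues of $G_p$. The nonzero eigenvalues of $G_p$ are those of the operator $\frac1M\sum_if_i\otimes f_i$ on $L^2(p)$. The variational characterization of principal components thus gives
$$\tau_m(p)=\min_{\dim V\le m}\frac1M\sum_i\min_{v\in V}\|f_i-v\|_p^2\le w_m^2.\tag{5}$$

**Lemma 4.** *For every $A$ and every distribution $q$ on $\mathcal D$,*
$$\Phi_A(\rho,d,s)\le d+\sqrt2\,\mathcal E(\rho,s+d),\qquad\Phi(\rho,0,s)^2\ge\tfrac14\min_m\{ms^2+\rho^2\tau_m(q)\}.$$

*Proof.* By (4), it suffices to treat $d=0$. Then $\mathcal C(\rho,0)$ consists of the functions $h=\theta^\top\psi$ with $\|\theta\|_2\le\rho$, and $\|h\|_p^2=\theta^\top G_p\theta$. Put $\lambda=s^2/\rho^2$ and $\ell_p(x)=\psi(x)^\top(G_p+\lambda I)^{-1}\psi(x)$.

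*Upper bound.* Let $p$ maximize $\log\det(G_p+\lambda I)$ among distributions on $A$. The derivative towards a point mass at $x\in A$ is nonpositive. Hence, for every $m$,
$$\ell_p(x)\le\operatorname{tr}\big[G_p(G_p+\lambda I)^{-1}\big]\le m+\tau_m(p)/\lambda.$$
If $\|\theta\|_2\le\rho$ and $\|h\|_p\le s$, then $\theta^\top(G_p+\lambda I)\theta\le2s^2$. By Cauchy–Schwarz and (5), $h(x)^2\le2s^2\ell_p(x)\le2(ms^2+\rho^2w_m^2)$. Now apply Lemma 3.

*Lower bound.* Fix any $p$. Every $\theta$ with $\theta^\top(G_p+\lambda I)\theta\le s^2$ is feasible in Lemma 3, so the square of the inner maximum is at least $s^2\max_x\ell_p(x)$. Averaging over $x\sim(p+q)/2$ gives
$$2\max_x\ell_p(x)\ge\operatorname{tr}\big[(G_p+G_q)(G_p+G_q+\lambda I)^{-1}\big]\ge\operatorname{tr}\big[G_q(G_q+\lambda I)^{-1}\big].$$
The first step uses $(G_p+\lambda I)^{-1}\succeq(G_p+G_q+\lambda I)^{-1}$, and the second uses monotonicity of eigenvalues. Since $\mu/(\mu+\lambda)\ge\frac12\min\{1,\mu/\lambda\}$ for $\mu\ge0$, the last trace is at least $\frac12\min_m\{m+\tau_m(q)/\lambda\}$. ∎

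We can now prove the theorem. RM-ED uses at most $(2J+1)n+T/2\le T$ queries. The variable $y_tc_x(z_t)/p(z_t)$ has mean $\langle c_x,f\rangle$ and second moment at most $\bar\sigma^2\|c_x\|_{1/p}^2$. By Lemma 2, Gaussian tails and a union bound, both of the following hold with probability at least $1-2e^{-L}(J|\mathcal D|+J+1)\ge1-\delta$:

- At every grid point and every $x$, we have $|\hat f(x)-\langle c_x,f\rangle|\le s\|c_x\|_{1/p}$.
- Every average in step 3 is within $\sigma\sqrt{2L/n}\le s/2$ of its mean.

Step 3 then loses at most $s$ against the best candidate, which proves $S_T\le S^{\rm base}+s$.

Let $f\in\mathcal C(\rho,d)$. Since $B/T\le s$, some grid point has $\rho\le\rho'\le2\rho$ and $\min\{d,B\}\le d'\le2d+s$. We have $f\in\mathcal C(\rho',d')$, using $\|f\|_\infty\le B$ if $d>B$. The solution of (1) at this grid point therefore satisfies
$$|\langle e_x-c_x,f\rangle|\le\rho'\|e_x-c_x\|_\Sigma+d'\|e_x-c_x\|_1\quad\text{for all }x.\tag{6}$$
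By Lemma 3,
$$\|\hat f-f\|_\infty\le\Phi(\rho',d',s)\le\Phi(2\rho,2d,2s)+s=2\Phi(\rho,d,s)+s.$$
The regret of this candidate is at most $2\|\hat f-f\|_\infty$. Adding the loss of step 3 and applying Lemma 4 gives (3). ∎

## B Proof of Theorem 2

The following change of measure is also used for Theorems 3 and 4.

**Lemma 5.** *Let $\varepsilon>0$, and let $h$ be drawn from a finite set of functions that all have $\max h=\varepsilon$. If $\mathbb Eh(z)^2\le\min\{\sigma^2/T,\varepsilon^2/16\}$ for every $z$, then every algorithm has $\mathbb ES_T\ge\varepsilon/8$ on the target $h$.*

*In particular, this applies to a uniform choice among $K\ge\max\{16,T\varepsilon^2/\sigma^2\}$ nonnegative functions with disjoint supports and maximum $\varepsilon$.*

*Proof.* Let $\mathbb P$ be the joint law of $h$ and the run on $h$. Let $\mathbb P_0$ be the joint law of $h$ and an independent run on the zero function. By independence and Markov's inequality, $\mathbb P_0(h(\hat x)>\varepsilon/2)\le1/4$. Also,
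$$\mathrm{KL}(\mathbb P_0\|\mathbb P)=\sum_t\frac{\mathbb E_0h(x_t)^2}{2\sigma^2}\le\frac12.$$
Pinsker's inequality bounds the total variation distance by $1/2$. Hence $\mathbb P(S_T\ge\varepsilon/2)\ge1/4$. ∎

The next lemma shows that some library nearly reverses (5).

**Lemma 6.** *The supremum of $\tau_m(q)$ over distributions $q$ and libraries from $\mathcal F$ is at least $w_{2m}^2/2$.*

*Proof.* Fix $q$. Let $\mathcal Q$ be the compact convex set of self-adjoint operators $Q$ on $L^2(q)$ with $0\preceq Q\preceq I$ and $\operatorname{tr}Q\le m$. For any library,
$$\tau_m(q)=\min_{Q\in\mathcal Q}\frac1M\sum_i\langle f_i,(I-Q)f_i\rangle_q.$$
Libraries may repeat functions, so they approximate every finitely supported distribution on $\mathcal F$. By the minimax theorem, the supremum over libraries equals $\min_Q\sup_{g\in\mathcal F}\langle g,(I-Q)g\rangle_q$.

The eigenvectors of $Q$ with eigenvalue above $1/2$ span a space $V$ of dimension at most $2m$, and $\langle g,(I-Q)g\rangle_q\ge\frac12\min_{v\in V}\|g-v\|_q^2$. Taking the supremum over $q$ completes the proof. ∎

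Put $s_0=\sigma/\sqrt T$, $\mathcal E=\mathcal E(\rho,s_0)$ and $\varepsilon=\min\{\mathcal E/5,B\}$. The claimed bound is $\varepsilon/8-s_0/2$, so we may assume $\varepsilon\ge4s_0$.

Let $m_0=\lfloor\mathcal E^2/(4s_0^2)\rfloor$. The definition of $\mathcal E$ gives $\rho^2w_{2m_0}^2\ge\mathcal E^2/2$. By Lemma 6, some library and some $q$ have $\rho^2\tau_{m_0}(q)\ge\mathcal E^2/5$. Then $\rho^2\tau_m(q)\ge\mathcal E^2/5$ for $m\le m_0$, and $ms_0^2\ge\mathcal E^2/4$ for $m>m_0$. Lemma 4 yields $\Phi(\rho,0,s_0)\ge\mathcal E/\sqrt{20}>\varepsilon$.

Let $\mathcal H$ be the compact set of $h\in\mathcal C(\rho,0)$ with $\max h=\|h\|_\infty=\varepsilon$. By Lemma 3, after shrinking and possibly changing sign, every $p$ admits an $h\in\mathcal H$ with $\|h\|_p\le s_0$. Apply the minimax theorem to $p$ and the convex hull of the vectors $(h(z)^2)_z$, $h\in\mathcal H$. This gives a finitely supported distribution on $\mathcal H$ with $\mathbb Eh(z)^2\le s_0^2$ for all $z$. Lemma 5 proves the bound.

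Finally, if $\rho=1$ then $\|\omega\|_1\le1$. Use the library of the $2M$ functions $\pm f_i$, with weights $\max\{\pm\omega_i,0\}+(1-\|\omega\|_1)/(2M)$. These form a probability vector $\omega'$ that represents the same target and has $\rho(\omega')\le\sqrt2+1$. ∎

## C Proof of Theorem 3

**Upper bound.** For any $p$, the operator $\sum_xp(x)\,k(x,\cdot)\otimes k(x,\cdot)$ on the RKHS has trace at most $1$, and its quadratic form is $\|\cdot\|_p^2$. Its $(m+1)$-th eigenvalue is at most $1/(m+1)$. Projecting onto the top $m$ eigenfunctions shows $w_m^2\le B^2/(m+1)$.

Choosing $m=\lfloor\rho B/t\rfloor$ gives $\mathcal E(\rho,t)^2\le2\rho Bt$. If $s+d\le\rho B$, the claim follows from (3). Otherwise it follows from $S_T\le2B$.

**Lower bound.** For all $M\ge1$ and $K\ge2$, there are $u_1,\ldots,u_K\in\{\pm1\}^M$ with
$$|\langle u_j,u_l\rangle|/M\le2\sqrt{\log K/M}\quad\text{for }j\ne l.\tag{7}$$
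Indeed, by Hoeffding's inequality, random signs violate each of these $\binom K2$ conditions with probability at most $2K^{-2}$. We also use that $\|g\|_k\le B$ if and only if $gg^\top\preceq B^2\mathbf K$, where $\mathbf K$ is the Gram matrix of $\mathcal D$.

We give two constructions. In both, the targets are $\varepsilon e_{x_j}$ with $\varepsilon\le B/e$, and $\mathbf K\succeq(1-e^{-1})I$, so the targets lie in $\mathcal F_k$. Let $b_1,\ldots,b_K$ be the standard basis of $\mathbb R^K$.

First take $\varepsilon=c\min\{1,\sqrt\rho\,T^{-1/4}\}$, $K=\max\{16,\lceil T\varepsilon^2/\sigma^2\rceil\}$ and $x_j=b_j$. Then $\mathbf K=e^{-1}\mathbf 1\mathbf 1^\top+(1-e^{-1})I$. The $K$ functions $\frac B2e_{x_j}$ form a library in $\mathcal F_k$. It represents each target exactly, with $\rho(\omega)=2\varepsilon\sqrt K/B\le\rho$ for small $c$.

Second, for $d>0$, take
$$\varepsilon=c\min\{1,\sqrt{\rho d}\,(\log T)^{-1/4}\},\quad K=16+\lceil TB^2/\sigma^2\rceil,\quad M=\lfloor(\rho B/(e\varepsilon))^2\rfloor\ge1.$$
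Put $v_j=u_j/\sqrt M$ and $x_j=(v_j,b_j)$. Then
$$\mathbf K=e^{-2}\big[e^{\langle v_j,v_l\rangle}\big]_{j,l}+(1-e^{-1})I\succeq e^{-2}\big[\langle v_j,v_l\rangle\big]_{j,l}+(1-e^{-1})I,$$
because entrywise powers of a Gram matrix are positive semidefinite. Hence the functions $f_i(x_j)=(B/e)v_j(i)$ lie in $\mathcal F_k$.

The weights $\omega=(e\varepsilon/B)v_j$ have $\rho(\omega)\le\rho$ and $g_\omega(x_l)=\varepsilon\langle v_j,v_l\rangle$. By (7), their gap to $\varepsilon e_{x_j}$ is at most $C\varepsilon^2\sqrt{\log K}/\rho\le d$.

Lemma 5 applies to both constructions, and the one with the larger $\varepsilon$ proves the theorem. On the second domain, Lemma 5 with $\varepsilon=B/e$ also shows that the minimax regret over all of $\mathcal F_k$ is at least $B/(8e)$. ∎

## D Proof of Theorem 4

Put $\kappa=\nu/D$ and $r=\nu+D/2$. The Matérn RKHS on $\mathbb R^D$ is the Sobolev space $H^r$, with an equivalent norm (Kanagawa et al., 2018). Each function in $\mathcal F_k$ thus has an extension with $H^r$ norm at most $C$.

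For a cube $Q$ of volume $|Q|$, let $|g|_{r,Q}$ be the Sobolev–Slobodeckij seminorm of order $r$. We use two standard facts (Birman and Solomyak, 1967; Dupont and Scott, 1980). Over disjoint cubes, $\sum_Q|g|_{r,Q}^2\le C\|g\|_{H^r}^2$. On each cube, some polynomial $\pi$ of degree less than $r$ satisfies
$$\sup_Q|g-\pi|\le C|Q|^\kappa|g|_{r,Q}.\tag{8}$$

### D.1 Upper Bound

**Local weights.** Let $Q$ meet $\mathcal D$. The polynomials of degree less than $r$, restricted to $Q\cap\mathcal D$, form a space of dimension at most $C$. Fix a basis, and choose that many nodes in $Q\cap\mathcal D$ to maximize the absolute determinant of the evaluation matrix. By Cramer's rule, each $x\in Q\cap\mathcal D$ has a vector $c_x$, supported on the nodes and with entries in $[-1,1]$, such that $e_x-c_x$ annihilates these polynomials. By (8),
$$\|e_x-c_x\|_1\le C,\qquad|\langle e_x-c_x,g\rangle|\le C|Q|^\kappa|g|_{r,Q}.\tag{9}$$

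**First term.** The base algorithm uses a uniform partition into $K\asymp T^{1/(1+2\kappa)}$ cubes. It applies the estimator of step 1 with these weights and with $p$ uniform on the nodes, and recommends a maximizer. By (9) and Lemma 2, its regret is $\widetilde{\mathcal O}(K^{-\kappa}+\sqrt{K/T})=\widetilde{\mathcal O}(T^{-\nu/(2\nu+D)})$ with probability at least $1-\delta$.

**Second term.** Let $\mu(Q)=\frac1M\sum_i|f_i|_{r,Q}^2$ and fix $K\ge1$. Starting from $[0,1]^D$, split a cube dyadically whenever $|Q|^{2\kappa}\mu(Q)>K^{-1-2\kappa}$.

Since $\mu$ sums to at most $C$ over disjoint cubes, at most $\min\{1/v,\ Cv^{2\kappa}K^{1+2\kappa}\}$ cubes of volume $v$ are split. Summing the geometric series on each side of $v=1/K$ shows that the process ends with at most $CK$ cubes.

On this partition, (9) gives $\|e_x-c_x\|_\Sigma\le CK^{-1/2-\kappa}$. With $p$ uniform on the nodes, $\|c_x\|_{1/p}\le C\sqrt K$. Substituting into (1) and choosing $K=\lceil(\rho/s)^{1/(1+\kappa)}\rceil$, we get
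$$\Phi(\rho,d,s)\le C\big(d+\rho K^{-1/2-\kappa}+s\sqrt K\big)\le C\big(d+s+\rho^{\frac1{2+2\kappa}}s^{\frac{1+2\kappa}{2+2\kappa}}\big).$$

**Third term.** The class consisting of the library alone has $w_M=0$. Lemma 4 for this class gives $\Phi(\rho,d,s)\le d+\sqrt{2M}(s+d)$.

Theorem 1 combines the three bounds. ∎

### D.2 Lower Bound

For any $K$, take smooth bumps $\varphi_1,\ldots,\varphi_K$ with values in $[0,1]$, peak value $1$ and disjoint supports in $[0,1]^D$. Choose them as translates of a fixed profile scaled to width of order $K^{-1/D}$. Let $\mathcal D$ consist of their $K$ peaks.

For each integer $l\ge0$, disjointness gives $\|\sum_ja_j\varphi_j\|_{H^l}\le C_lK^{l/D-1/2}\|a\|_2$. Interpolating between $l=0$ and $l=\lceil r\rceil$ shows that, for a constant $c_1>0$,
$$\sum_ja_j\varphi_j\in\mathcal F_k\quad\text{whenever}\quad\|a\|_2\le H\triangleq c_1K^{-\kappa}.\tag{10}$$

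Set $\varepsilon=c\Psi/\sqrt{\log T}$ with $c$ small, and $K=\max\{16,\lceil T\varepsilon^2/\sigma^2\rceil\}$. The first term of $\Psi$ gives $\varepsilon/H\le C(\varepsilon+T^\kappa\varepsilon^{1+2\kappa})\le1$. So the targets $\varepsilon\varphi_j$ lie in $\mathcal F_k$. By Lemma 5, it suffices to find a library that puts all of them in $\mathcal C(\rho,d)$.

If $\varepsilon\le d$, take any library and $\omega=0$. Otherwise, the second term of $\Psi$ gives $\varepsilon^{2+2\kappa}\le(2c)^{2+2\kappa}\rho\,T^{-1/2-\kappa}$, and hence
$$\varepsilon\sqrt K/H\le C\big(\varepsilon+T^{1/2+\kappa}\varepsilon^{2+2\kappa}\big)\le\rho/2.\tag{11}$$

*Case $K\le M$.* Let the library contain each $H\varphi_j$ at least $\lfloor M/K\rfloor\ge M/(2K)$ times. Equal weights on these copies represent $\varepsilon\varphi_j$ exactly. By (11), $\rho(\omega)\le\varepsilon\sqrt{2K}/H\le\rho$.

*Case $K>M$.* Since $M\ge16$, we have $\sqrt{M/T}<\varepsilon/\sigma$. The third term of $\Psi$ then gives $\varepsilon\le2cd\sqrt{M/\log T}$. With the vectors from (7), let
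$$f_i=\frac H{\sqrt K}\sum_lu_l(i)\varphi_l,\qquad\omega=\frac{\varepsilon\sqrt K}{HM}u_j.$$
By (10), $f_i\in\mathcal F_k$. By (11), $\rho(\omega)=\varepsilon\sqrt K/H\le\rho$. Finally, $g_\omega=\varepsilon\sum_l\langle u_j,u_l\rangle\varphi_l/M$ differs from $\varepsilon\varphi_j$ by at most $2\varepsilon\sqrt{\log K/M}$. This is at most $d$ because $K\le CT$. ∎

## E Proof of Proposition 1

**Elimination.** Start with $A_0=\mathcal D$. In phase $l=0,1,\ldots$, run step 1 of RM-ED on $A_l$ for the given $(\rho,d)$. Use $2^l$ queries, $L'$ in place of $L$, and noise level $s_l=3\bar\sigma\sqrt{L'/2^l}$. Let $W_l=\Phi_{A_l}(\rho,d,s_l)$, and let $A_{l+1}$ contain the inputs of $A_l$ whose estimate is within $2W_l$ of the largest.

Suppose $f\in\mathcal C(\rho,d)$. On the event of Lemma 2 for all phases, the estimates of phase $l$ are accurate to $W_l$. A maximizer of $f$ therefore always survives, and every input of $A_{l+1}$ has regret at most $4W_l$. For $2^l\le T$, Lemmas 3 and 4 give
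$$W_l\le\sqrt{T/2^l}\,\big(d+\sqrt2\,\mathcal E(\rho,s'+d)\big).$$
So the regret of elimination is at most $2B+\sum_{2^l\le T}2^{l+3}W_l\le R$.

**Safeguard.** Before elimination, run the base algorithm for $n_0$ queries to obtain $x_0$. Query $x_0$ another $n_0$ times, and let $u$ be the average minus $\sigma\sqrt{2L'/n_0}$. These steps cost at most $4Bn_0=\mathcal O(R)$. During elimination, switch permanently to $x_0$ once the running sum of $u-y_t$ exceeds $R+\sigma\sqrt{2TL'}$.

With probability at least $1-\delta$, the event of Lemma 2 holds for all phases, $0\le f(x_0)-u\le2\sigma\sqrt{2L'/n_0}$, and all running sums of the noise during elimination are at most $\sigma\sqrt{2TL'}$ in absolute value. The last statement is the Gaussian maximal inequality.

If $f\in\mathcal C(\rho,d)$, no switch occurs, and $R_T=\mathcal O(R)$. For any $f$, the sum of $u-f(x_t)$ after the first $2n_0$ queries is at most $R+2\sigma\sqrt{2TL'}+2B=\mathcal O(R)$, since the terms after a switch are nonpositive. Adding $T(\max f-u)$ gives the second bound. ∎

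## F Analysis of Noisy and Random Meta-Tasks

### F.1 Proof of Lemma 1

Let $\widehat{\mathcal C}(\rho,d)$ be the compact convex set with support function $\rho\|a\|_{\widehat\Sigma}+d\|a\|_1$. Comparing support functions gives
$$\mathcal C(\rho,d)\subseteq\widehat{\mathcal C}(\rho,d+\rho\zeta)\subseteq\mathcal C(\rho,d+2\rho\zeta).$$
The proofs of Lemma 3 and of the first inequality in (3) apply to any positive semidefinite matrix. Apply them to $\widehat\Sigma$ with the middle set. By the second inclusion and Lemma 3, the resulting value of (1) is at most $\Phi(\rho,d+2\rho\zeta,s)$. This proves the first claim.

For (a), the triangle inequality in $\mathbb R^M$, used twice, gives
$$\big|\|a\|_{\widehat\Sigma}-\|a\|_\Sigma\big|\le\Big(\frac1M\sum_i\langle a,\bar\mu_i-f_i\rangle^2\Big)^{1/2}\le\zeta\|a\|_1.$$

For (b), take two disjoint groups of $N'=\lfloor N/2\rfloor\ge N/3$ observations $(x_{i,j},y_{i,j})$ from task $i$. Form $U_i=\frac{|\mathcal D|}{N'}\sum_jy_{i,j}e_{x_{i,j}}$ from the first group, and $U_i'$ likewise from the second. They are independent and have mean $f_i$. Each coordinate has second moment at most $v=\bar\sigma^2(1+3|\mathcal D|/N)$.

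Apply Lemma 2 to the products $U_i(x)U_i'(z)$, whose second moments are at most $v^2$. With probability at least $1-\delta$, this estimates every entry of $\Sigma$ to within $\zeta^2/2$. Let $\widehat\Sigma$ be a positive semidefinite matrix closest to the estimate in the entrywise maximum norm. Its entries are within $\zeta^2$ of those of $\Sigma$, so
$$\big|\|a\|_{\widehat\Sigma}-\|a\|_\Sigma\big|\le|a^\top(\widehat\Sigma-\Sigma)a|^{1/2}\le\zeta\|a\|_1.\qquad∎$$

### F.2 Proof of Theorem 5

We use two known tail bounds.

- The average of $M_0$ independent matrices of size at most $|\mathcal D|$, each with mean $I$ and spectrum in $[0,b]$, dominates $I/2$ with probability at least $1-|\mathcal D|e^{-M_0/(8b)}$ (Tropp, 2012).
- There is an absolute constant $C_0\ge1$ such that every real log-concave $X$ satisfies $\mathbb P(|X|>C_0t\sqrt{\mathbb EX^2})\le2e^{-t}$ for all $t>0$ (Borell, 1974).

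**Upper bound.** Let $M_0=\alpha M$, $\Sigma_P=\mathbb E_Pff^\top$ and $\lambda=16B^2L/M_0$. With $\mathbf K$ the Gram matrix of $k$, we claim that, with probability at least $1-|\mathcal D|e^{-L}$,
$$\Sigma_P\preceq(2/\alpha)\Sigma+\lambda\mathbf K.\tag{12}$$
If $\lambda\ge B^2$, this follows from $ff^\top\preceq B^2\mathbf K$. Otherwise, work on the range of $\mathbf K$ and put $W=\Sigma_P+\lambda\mathbf K$. For the tasks drawn from $P$, the matrices $W^{-1/2}(f_if_i^\top+\lambda\mathbf K)W^{-1/2}$ have mean $I$ and norm at most $1+B^2/\lambda\le M_0/(8L)$. The other tasks add positive semidefinite terms to $\Sigma$. The first tail bound thus gives $\Sigma/\alpha+\lambda\mathbf K\succeq W/2$, which is (12).

The entries of $\mathbf K$ lie in $[-1,1]$, so (12) implies $\|a\|_{\Sigma_P}\le\sqrt{2/\alpha}\,\|a\|_\Sigma+\sqrt\lambda\,\|a\|_1$. Take any $\rho\in[C_0L\sqrt{2/\alpha},\,T]$ and $d\ge C_0L\sqrt\lambda$, and the corresponding grid point of Appendix A. Its vectors $e_x-c_x$ are independent of $f$, and linear images of $P$ are log-concave. By the second tail bound, (6) holds with probability at least $1-2|\mathcal D|e^{-L}$. If $d>B$, it holds surely.

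Appendix A used $f\in\mathcal C(\rho,d)$ only through (6). Since $3|\mathcal D|e^{-L}\le\delta$, the bound (3) follows.

**Lower bound.** Use the bumps and the domain of Appendix D.2, with $K=24+\lceil T^{1/(2+2\kappa)}\rceil$. Let $\beta=2\log K$ and $\varepsilon=c\sqrt{K/T}/\beta$. Let $f=\varepsilon\sum_j\xi_j\varphi_j$, where the $\xi_j$ are independent with density proportional to $e^{-t}$ on $[0,\beta]$. This law is log-concave. For small $c$ we have $\varepsilon\beta\sqrt K\le H$, so it is supported on $\mathcal F_k$ by (10).

Since $\mathbb P(\xi_j>\log K)=1/(K+1)$, we have $\max_j\xi_j>\log K$ with probability at least $1/2$. Let $E_j$ be the event $\xi_j>\log K-1$, which has probability at most $e/K$. Let $\hat\jmath$ be the recommended peak, and let $n_j$ be the number of queries at peak $j$.

The prior and its conditioning on $E_j$ can be coupled to differ only in coordinate $j$. By convexity, the KL divergence from the unconditioned run to the conditioned run is at most $\mathbb E[n_j]\varepsilon^2\beta^2/(2\sigma^2)$. Pinsker's inequality and Cauchy–Schwarz give
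$$\mathbb P(E_{\hat\jmath})\le\frac eK\sum_j\Big(\mathbb P(\hat\jmath=j)+\frac{\varepsilon\beta\sqrt{\mathbb En_j}}{2\sigma}\Big)\le\frac eK+\frac{ec}{2\sigma}\le\frac14.$$
Hence $S_T\ge\varepsilon$ with probability at least $1/4$. Finally, $\varepsilon$ is of order $T^{-\frac{2\nu+D}{4\nu+4D}}/\log T$. ∎
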